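\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage{float,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{KL}}

\title{When Can Hallucinations Be Detected with Fallible Experts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can hallucinations be detected automatically if the experts who label them make mistakes? Karbasi, Montasser, Sous and Velegkas showed that detection in the limit from correct statements alone is as hard as language identification, and that error-free negative examples make it always possible. They asked what happens when the negative examples are noisy. We answer this question for every collection of languages, countable or not, when the expert is unreliable on a random set of statements and may label those arbitrarily.

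First, we prove that a collection tolerates a positive error rate if and only if competing languages have \emph{common witnesses}: finite sets of statements on which they disagree entirely, and which are cheap to describe from either language. For countable collections this is Angluin's condition with ``finite'' replaced by ``summable.'' There must be a $q>0$ such that each language has a family of subsets $S$ with $\sum q^{|S|}<\infty$, and each of its proper sublanguages misses one of them completely. The regular languages tolerate no positive error rate.

Second, for countable collections we locate the critical error rate through an expectation threshold in the sense of Kahn and Kalai. The bounds are sharp, up to a constant factor, for every fixed rate of missed hallucinations. For correlated errors they determine small critical rates asymptotically.

The main tool is a two-sided form of Talagrand's discrete convexity statement, with polynomial loss. Every large family of sets can be given a small list, depending on that family alone, so that any set not covered by the union of one member from each of two families contains a member of \emph{both} lists.
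\end{abstract}

\section{Introduction}

A large language model (LLM) hallucinates when it produces a false statement. Karbasi, Montasser, Sous and Velegkas \cite{KMSV25} formalized the task of noticing this. The true statements form an unknown language $K$ from a known collection $\cL$, and the outputs of the model form a set $G$. A detector reads a corpus enumerating $K$ and must eventually decide whether $G\subseteq K$. For countable collections they proved two theorems. From the corpus alone, detection is equivalent to identification in the limit, and so requires Angluin's restrictive condition \cite{Gol67,Ang80}. If an expert also labels every statement as true or false, detection is always possible.

The second theorem is their argument for expert feedback, but its detector trusts every label. One true statement flagged by mistake makes it reject a correct model forever. Real annotators flag some true statements and overlook some false ones, and \cite{KMSV25} leaves open both the effect of such noise and the amount of negative data that is needed. The case for expert feedback therefore depends on the following question.

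\begin{center}
\emph{For which collections does a fallible expert suffice, and how fallible may the expert be?}
\end{center}

We let each statement be \emph{unreliable} with a small probability. The expert labels the other statements correctly and the unreliable ones arbitrarily. Asking again returns the same label.

Angluin's condition says that each language contains finitely many statements, one of which is absent from any given proper sublanguage. We show that a fallible expert allows exactly one relaxation of it.

\begin{mdframed}
\textbf{Informal Result I.} A countable collection tolerates a positive error rate if and only if, for some $q>0$, each language has a family of subsets $S$ with $\sum q^{|S|}<\infty$ such that each proper sublanguage misses one of these subsets completely.
\end{mdframed}

So false statements must come in groups, and there must be few possible groups of each size. An isolated falsehood cannot be told from a labeling error.

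This is the countable case of a theorem about all collections, including those with real parameters or infinitely many independent facts. There, a group must be simple from the standpoint of the true language as well.

\begin{mdframed}
\textbf{Informal Result II.} An arbitrary collection tolerates a positive error rate if and only if competing languages disagree on a set of statements that lies on a short list of each of them. Majority votes over the listed sets then suffice for detection, even if the expert's errors are correlated.
\end{mdframed}

The difficult direction is necessity. A detector may combine the labels in any way, yet its success implies that these lists exist. In this sense, cross-checking groups of related statements is a universal method: it replaces any detector, at a polynomial cost in the error rate.

\begin{mdframed}
\textbf{Informal Result III.} For a countable collection, the tolerable error rate is governed by the largest $q$ for which a weighted form of the condition in Result~I holds. If this $q$ is positive, the expert needs to flag only an arbitrarily small constant fraction of the false statements, provided that false alarms are rare enough.
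\end{mdframed}

\subsection{Related Work}

\subsubsection{Theoretical frameworks for detection and noisy data}

Our model extends that of \cite{KMSV25}, which builds on identification \cite{Gol67,Ang80} and generation \cite{KM24} in the limit. Uncountable collections entered the study of generation in \cite{LRT24}. Classical inductive inference considered partial negative information \cite{BCJ95}, and noisy informants in which correct data recur infinitely often and incorrect data only finitely often \cite{Ste97}. Recent work treats generation from a corpus with finitely many false statements \cite{RR25,LZ26}, and identification from contrastive pairs with finitely many corruptions \cite{LHJG26}. In our setting a constant fraction of the labels may be wrong, and the expert never revises them. The noise is Sloan's malicious misclassification noise \cite{Slo88}, a close relative of Massart noise \cite{MN06}, in the form where the adversary sees the whole unreliable set. We know of no earlier characterization of detection or identification in the limit under such noise. Our reduction to a finite problem adapts the locking sequences of \cite{BB75}.

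\subsubsection{Thresholds and Talagrand's convexity problem}

Sums of the form $\sum q^{|S|}$ define the expectation threshold of Kahn and Kalai \cite{KK07} and its fractional version \cite{Tal10}; see \cite{PP24} for their role in selector processes. Talagrand \cite{Tal10} asked whether the sets that are not covered by a bounded union of members of a large family must each contain a set from a family with small $\sum q^{|S|}$. Hua, Song and Tudose \cite{HST26} proved this with a polynomial loss in $q$. Li \cite{Li26} proved the fractional version using a signed kernel that goes back to Friedgut \cite{Fri08}, and Fang and Wang \cite{FW26} extended his method to random thinning. Park \cite{Par26} gave a dimension-free comparison of the fractional and integral thresholds. Two preprints of OpenAI prove the integral conjecture \cite{Ope26a} and the equivalence of the two thresholds \cite{Ope26b}.

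Lemma~\ref{lem:kernel} is Li's kernel argument applied to several families, and its use in Theorem~\ref{thm:rate}(b) is close to \cite{FW26}. As we recall it, \cite{Ope26a} also uses more than two rows to raise Fourier coefficients to a higher power, and we claim no credit for that device.

These results produce a witness relative to one family. Applied to two families separately, they give two unrelated witnesses. We need a single witness that lies on both lists, where each list is fixed before the other family is known. This is Theorem~\ref{thm:common}, which to our knowledge is new. When the two families coincide it is weaker than the results above.

\subsubsection{Empirical works on labels for hallucination detection}

Annotated corpora are a standard resource for training detectors \cite{Niu24}. The labels themselves are uncertain: they can change substantially with the judge and its instructions \cite{VKMN26}. This motivates a model in which errors persist and their precise distribution is unknown.

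\section{Model and Formal Results}

\subsection{Model}

Let $\cX=\{x_1,x_2,\ldots\}$ be the set of statements, and let $\cX_n=\{x_1,\ldots,x_n\}$. A language is a nonempty subset of $\cX$, and a collection $\cL$ is any set of languages. The game is as follows.
\begin{enumerate}
\item The adversary chooses $K\in\cL$.
\item A random set $R\subseteq\cX$ of \emph{unreliable} statements is drawn.
\item Having seen $R$, the adversary chooses an enumeration $E=(w_1,w_2,\ldots)$ of $K$, a set $G\subseteq\cX$, and a set $N\subseteq\cX$ of \emph{flagged} statements with $N\triangle(\cX\setminus K)\subseteq R$.
\item In round $t$ the detector receives $w_t$, makes finitely many membership queries to $G$ and $N$, and outputs $d_t\in\{0,1\}$.
\end{enumerate}
We write $E_t=\{w_1,\ldots,w_t\}$. Detectors are deterministic, know $\cL$, and have no computational restrictions.

\begin{definition}[Fallible Experts]
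Let $p,r\in(0,1)$. For the \emph{independent $(p,r)$-expert}, each statement of $K$ lies in $R$ with probability $p$ and each other statement with probability $r$, independently. We denote this law by $\mu_K$. A \emph{correlated $(p,r)$-expert} may use any law such that, for finite $S$,
\[
\Pr[S\subseteq R]\le p^{|S|}\ \text{ if } S\subseteq K,\qquad \Pr[S\subseteq R]\le r^{|S|}\ \text{ if } S\cap K=\emptyset .
\]
\end{definition}

Thus $p$ bounds the rate of false alarms and $r$ the rate of misses. The expert is better than chance when $p+r<1$.

\begin{definition}[Detection with a Fallible Expert]
A detector \emph{handles} $(K,R)$ if, for all choices of $E,G,N$ allowed above, $d_t=\ind\{G\subseteq K\}$ for all large $t$. It \emph{succeeds with probability $\alpha$} if for every $K\in\cL$ it handles $(K,R)$ on an event of probability at least $\alpha$.
\end{definition}

\begin{example}\label{ex:blocks}
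Let $B_1,B_2,\ldots$ be disjoint nonempty finite sets, where $B_j$ consists of the paraphrases of the $j$-th fact. Let $\cL=\{\cX\}\cup\{\cX\setminus B_j:j\in\N\}$, so that at most one fact is false. Whatever the block sizes, detection is impossible from the corpus alone and possible with a perfect expert. By Corollary~\ref{cor:countable} below, a positive error rate is tolerable exactly when $\sum_j q^{|B_j|}<\infty$ for some $q>0$. So $\log j$ paraphrases of the $j$-th fact suffice, and $o(\log j)$ do not.
\end{example}

\paragraph{Relation to the error-free model.}
Taking $R=\emptyset$ gives the model with negative examples of \cite{KMSV25}. There the labels arrive in an adversarial order. This is equivalent to querying $N$, since a detector can repeat its last verdict until the label it wants appears.

For the same reason we may assume that \emph{$d_t$ is a function of $(w_1,\ldots,w_t)$, $N\cap\cX_t$ and $G\cap\cX_t$.} Given any detector, replay in round $t$ as many of its first $t$ rounds as can be completed with queries in $\cX_t$, and output the last verdict obtained (or $1$ if there is none). This does not change the limit.

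\paragraph{Connections to practice.}
The set $R$ models the statements that an annotator finds confusing or never examines. We assume nothing about their labels, so a detector cannot exploit an exactly known error distribution. We let $G$ depend on $R$ because the LLM may have been tuned on the same annotations. The corpus is clean, so it eventually exposes every false alarm, but with no bound on the delay.

\subsection{Formal Results}

Suppose each $L\in\cL$ has been given a \emph{cutoff} $s_L\in\N$. For $K\in\cL$, $x\notin K$ and $s,n\in\N$, call $L\in\cL$ a \emph{$(K,x,s,n)$-rival} if
\[
s_L\le s,\qquad L\cap\cX_{s_L}\subseteq K,\qquad (K\cap\cX_n)\cup\{x\}\subseteq L .
\]
In words, a rival has a small cutoff and asserts the false statement $x$. The corpus of $K$ confirms it up to its cutoff and does not contradict it within $\cX_n$.

\begin{definition}[Common Witnesses]\label{def:witness}
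A collection $\cL$ has \emph{common witnesses} with parameter $q\in(0,1)$ if each $L\in\cL$ can be given a cutoff $s_L$ and a family $\cW_L$ of nonempty finite subsets of $\cX$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{S\in\cW_L}q^{|S|}\le1$ for every $L\in\cL$;
\item for all $K\in\cL$, $x\notin K$ and $s\in\N$ there is $n\in\N$ such that, for every $(K,x,s,n)$-rival $L$, the set $(L\setminus K)\cap\cX_n$ contains a member of $\cW_K\cap\cW_L$.
\end{enumerate}
\end{definition}

By Kraft's inequality, (i) says that a member of $\cW_L$ can be described, given $L$, with a constant number of bits per statement. Our main theorem is that this condition, which mentions neither probability nor detectors, characterizes tolerance to errors.

\begin{theorem}\label{thm:main}
For every collection $\cL$, countable or not, the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
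\item For some $p,r\in(0,1)$, a detector succeeds with probability $2/3$ against the independent $(p,r)$-expert.
\item $\cL$ has common witnesses with some parameter $q$.
\item There is $\eta>0$ such that, for every $\delta>0$, a detector succeeds with probability $1-\delta$ against every correlated $(\eta,\eta)$-expert.
\end{enumerate}
From (1) one gets $q=\frac12(\min\{p,r\}/64)^{32}$ in (2), and from (2) one gets $\eta=q^2/16$ in (3).
\end{theorem}

For countable collections, the setting of \cite{KMSV25}, the condition is simpler.

\begin{definition}[Summable Tell-Tales]
A collection $\cL$ has \emph{summable tell-tales} if there is $q\in(0,1)$ with the following property. Every $L\in\cL$ has a family $\cT_L$ of nonempty finite subsets of $L$ with $\sum_{S\in\cT_L}q^{|S|}<\infty$, such that every $K\in\cL$ with $K\subsetneq L$ is disjoint from some $S\in\cT_L$.
\end{definition}

Angluin's condition is the case in which all members of $\cT_L$ are singletons.

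\begin{corollary}\label{cor:countable}
A countable collection satisfies the conditions of Theorem~\ref{thm:main} if and only if it has summable tell-tales.
\end{corollary}

If $\cL$ contains $L$ and infinitely many languages $L\setminus\{x\}$, then $\cT_L$ would need infinitely many singletons. Hence no collection containing the regular languages tolerates a positive error rate.

Our second theorem is quantitative. A \emph{weighted tell-tale} for $L$ is a function $u\ge0$ on the nonempty finite subsets of $L$ such that
\[
\sum_{S\subseteq L\setminus K}u(S)\ge1\qquad\text{for every }K\in\cL\text{ with }K\subsetneq L .
\]
Its \emph{$q$-cost} is $\sum_S u(S)q^{|S|}$. Let $q^*=q^*(\cL)$ be the supremum of those $q\in(0,1)$ for which every $L\in\cL$ has a weighted tell-tale of finite $q$-cost, with $\sup\emptyset=0$. We write $\kl(a\|b)$ for the relative entropy between Bernoulli laws.

\begin{theorem}\label{thm:rate}
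Let $\cL$ be countable, and let $p,r>0$ with $p+r<1$.
\begin{enumerate}[label=(\alph*)]
\item If $q^*>e^{-\kl(1-r\|p)}$, then for every $\delta>0$ a detector succeeds with probability $1-\delta$ against every correlated $(p,r)$-expert. On the same event it identifies $K$ in the limit.
\item If a detector succeeds with probability $2/3$ against the independent $(p,r)$-expert, then $q^*\ge\frac{pr}{(1-p)(1-r)}$.
\item If a detector succeeds with probability $2/3$ against every correlated $(p,r)$-expert, then $q^*\ge p$.
\item For every $q_0\in(0,1)$ there are two countable collections with $q^*=q_0$ that behave as follows against the independent $(p,r)$-expert. On the first, no detector succeeds with probability $2/3$ if $q_0<e^{-\kl(1-r\|p)}$. On the second, every success probability below $1$ is achievable if $p<(1-r)q_0$.
\end{enumerate}
\end{theorem}

By (d), the threshold in (a) is exact. Also, (b) implies $p\le(1-r)q^*/r$, which is sharp up to the factor $1/r$. There are three further consequences.
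\begin{itemize}
\item Every better-than-chance expert suffices if and only if $q^*=1$.
\item If $q^*>0$, then every miss rate $r<1$ is tolerable once $p$ is small enough.
\item For correlated errors with $p=r$, the critical rate is $(1-o(1))q^*$ as $q^*\to0$. This follows from (a) and (c), because $e^{-\kl(1-p\|p)}=(p/(1-p))^{1-2p}=(1+o(1))p$.
\end{itemize}

\section{Overview of the Approach}

We prove the characterization first and then reuse its lemmas for the quantitative bounds. The standard facts on Fourier expansions and tail bounds are in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{thm:main}}

Since the independent expert is a correlated expert, (3) implies (1). Two implications remain.

\paragraph{Common witnesses $\implies$ detection.}
We start with an observation about Definition~\ref{def:witness}.

\begin{lemma}\label{lem:large}
If $\cL$ has common witnesses with parameter $q$, then for every $m$ it has common witnesses with parameter $q$ in which every member of every $\cW_L$ has size at least $m$.
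\end{lemma}

\begin{proof}
By (i), $\cW_L$ has finitely many members of size less than $m$. Raise $s_L$ until $\cX_{s_L}$ contains them all. Raising cutoffs only removes rivals, so (ii) persists. If $L$ is a rival for $K$, then $L\setminus K$ is disjoint from $\cX_{s_L}$, so the set provided by (ii) has size at least $m$. We may therefore delete the smaller sets from all families.
\end{proof}

\begin{lemma}\label{lem:suff}
Condition (2) of Theorem~\ref{thm:main} implies condition (3) with $\eta=q^2/16$.
\end{lemma}

The detector does not trust individual flags. It discards a language when the expert flags most of a witness contained in that language. It treats a statement as false when no surviving language contains it. If the corpus later contradicts such a conclusion, it starts again with more candidates.

\begin{algorithm}[H]
\caption{Detection from Common Witnesses}\label{alg:general}
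\begin{algorithmic}[1]
\State $s\gets1$, $F\gets\emptyset$.
\For{$t=1,2,\ldots$}
\State Call $L\in\cL$ \emph{viable} if $s_L\le s$, if $L\cap\cX_{s_L}\subseteq E_t\subseteq L$, and if $|S\cap N|\le|S|/2$ for every $S\in\cW_L$ with $S\subseteq L\cap\cX_t$.
\State Add to $F$ every $x\in\cX_t$ that lies in no viable language.
\State If $F\cap E_t\ne\emptyset$, \emph{restart}: $s\gets s+1$, $F\gets\emptyset$.
\State Output $d_t=\ind\{G\cap F=\emptyset\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Apply Lemma~\ref{lem:large} with $2^{-m}\le\delta$, and run Algorithm~\ref{alg:general}. Fix $K$. Call $R$ \emph{good} if $|S\cap R|<|S|/2$ for every $S\in\cW_K$ that is contained in $K$ or disjoint from $K$. By \eqref{eq:crude}, $R$ fails to be good with probability at most
\[
\sum_{S\in\cW_K}(2\sqrt\eta)^{|S|}=\sum_{S\in\cW_K}(q/2)^{|S|}\le2^{-m}\le\delta .
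\]
Fix a good $R$ and any allowed $E,G,N$. A member of $\cW_K$ has less than half of its elements flagged if it lies in $K$, and more than half if it is disjoint from $K$.

Once $s\ge s_K$ and $E_t\supseteq K\cap\cX_{s_K}$, the language $K$ is viable forever, and no further element of $K$ is added to $F$. At most one more restart can then occur. So there are finitely many restarts. Let $s$ be the final value of the counter. After the last restart $F$ is disjoint from $K$, since an element of $F\cap K$ would eventually appear in the corpus and cause another restart.

Let $x\notin K$, and take $n$ from Definition~\ref{def:witness}(ii). Consider a round $t\ge n$ after the last restart, with $x\in\cX_t$ and $E_t\supseteq K\cap\cX_n$. A viable $L$ containing $x$ would be a $(K,x,s,n)$-rival. There would then be $S\in\cW_K\cap\cW_L$ inside $(L\setminus K)\cap\cX_n$. More than half of this $S$ is flagged, which contradicts viability. Hence $x$ enters $F$.

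So $F$ increases to $\cX\setminus K$, and $d_t$ converges to $\ind\{G\subseteq K\}$.
\end{proof}

\paragraph{Detection $\implies$ common witnesses.}
Say that families $A_1,\ldots,A_k\subseteq2^{\cX}$ \emph{cover} a set $D$ if there are $R_j\in A_j$ with $D\subseteq R_1\cup\cdots\cup R_k$.

The idea is as follows. Suppose $K\subseteq L$ and $L\setminus K\subseteq R\cup R'$. Then one set of flags is consistent both with $(K,R)$ and with $(L,R')$. So the error patterns that a detector survives under $K$, together with those it survives under $L$, should not cover $L\setminus K$. We first make this precise, and then show that a failure to cover always has a common witness.

For $A\subseteq2^{\cX}$ and $v\subseteq\cX_s$, write $A[s,v]=\{R: v\cup(R\setminus\cX_s)\in A\}$.

\begin{lemma}\label{lem:lock}
Consider the independent $(p,r)$-expert. Suppose that for every $K\in\cL$ a detector handles $(K,R)$ for all $R$ in a compact set $\Omega_K$ with $\mu_K(\Omega_K)>5/8$. Then there are cutoffs $s_L$ and closed sets $A_L\subseteq2^{\cX}$ with the following property.

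For all $K\in\cL$, $x\notin K$ and $s\in\N$ there is $n$ such that, for every $(K,x,s,n)$-rival $L$, some $v\subseteq\cX_{s_L}$ satisfies
\[
\mu_K(\Omega_K[s_L,v])\ge\tfrac14,\qquad \mu_L(A_L[s_L,v])\ge\tfrac14,
\]
and these two families do not cover $(L\setminus K)\cap\cX_n$.
\end{lemma}

\begin{proof}
\emph{Locks.} A \emph{play} is a triple $(E,N,G)$. Its \emph{position} after $s$ rounds is
\[
\bigl((w_1,\ldots,w_s),\,N\cap\cX_s,\,G\cap\cX_s\bigr).
\]
Call a play \emph{$(L,R)$-sound} if every $w_t$ lies in $L$, $G\subseteq L$, and $N\triangle(\cX\setminus L)\subseteq R$. Its corpus need not exhaust $L$. An \emph{$s$-lock} for $(L,R)$ is the position after $s$ rounds of a sound play, with $w_1,\ldots,w_s\in\cX_s$, such that every sound play through this position has $d_t=1$ for all $t\ge s$.

Suppose the detector handles $(L,R)$. Then some position of a sound play forces the verdict $1$, from that round on, in all sound continuations. Otherwise we could alternately continue to a verdict $0$ and present the next element of $L$. This would give a sound play that enumerates $L$ and has infinitely many wrong verdicts. Extending such a position by repeating $w_1$ gives an $s$-lock for every large $s$. In the same way, an $s$-lock extends to an $(s+1)$-lock.

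The set of $R$ for which a given position is an $s$-lock is closed, since a failure is determined by finitely many coordinates of $R$. There are finitely many candidate positions for each $s$. Hence the sets $\{R:(L,R)\text{ has an }s\text{-lock}\}$ are closed, increase with $s$, and have a union containing $\Omega_L$. Choose $s_L$ so that this set has $\mu_L$-measure at least $5/8$, and call it $A_L$.

\emph{Choice of $n$.} Fix $K$, $x\notin K$ and $s$. Consider a position $\pi=(\sigma,M,F)$ of length $s'\le s$ such that $\sigma$ has entries in $K\cap\cX_{s'}$ and $x\notin\cX_{s'}$. Put $G^\pi=F\cup\{x\}$. Extend $\sigma$ to an enumeration $E^\pi$ of $K$ whose first $t$ entries lie in $\cX_t$ for every $t\ge s'$. For instance, in round $t>s'$ present $x_{t-s'}$ if it lies in $K$, and $w_1$ otherwise.

The set
\[
\mathcal N_K=\{N: N\triangle(\cX\setminus K)\subseteq R\text{ for some }R\in\Omega_K\}
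\]
is compact. For each $N\in\mathcal N_K$, the play $(E^\pi,N,G^\pi)$ has $d_t=0$ for some $t\ge s'$, and this verdict depends only on $N\cap\cX_t$. There are finitely many $\pi$. By compactness there is therefore one $n\ge s$ such that each of these plays has a verdict $0$ in some round $t\in[s',n]$.

\emph{No covering.} Let $L$ be a $(K,x,s,n)$-rival and put $D=(L\setminus K)\cap\cX_n$. The languages $K$ and $L$ agree on $\cX_{s_L}$, so $D\cup\{x\}$ is disjoint from $\cX_{s_L}$.

Suppose that $R\in\Omega_K$ and $R'\in A_L$ agree on $\cX_{s_L}$ and that $D\subseteq R\cup R'$. Let $\pi=(\sigma,M,F)$ be an $s_L$-lock for $(L,R')$. It is one of the positions just considered. Define
\[
N=M\cup\Bigl((\cX\setminus K)\setminus\bigl(\cX_{s_L}\cup(D\cap R)\bigr)\Bigr).
\]
On $\cX_{s_L}$ the errors of $N$ relative to $K$ and to $L$ coincide, and they lie in both $R'$ and $R$. Elsewhere, its errors relative to $K$ are $D\cap R$. Thus $N\in\mathcal N_K$. On $\cX_n\setminus\cX_{s_L}$ its errors relative to $L$ are $D\setminus R\subseteq R'$. Moreover $G^\pi\subseteq L$, and the first $n$ entries of $E^\pi$ lie in $K\cap\cX_n\subseteq L$.

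So the first $n$ rounds of $(E^\pi,N,G^\pi)$ begin an $(L,R')$-sound play through $\pi$. All verdicts in rounds $s_L,\ldots,n$ are then $1$, contrary to the choice of $n$. We conclude that for no $v$ do $\Omega_K[s_L,v]$ and $A_L[s_L,v]$ cover $D$.

Finally, $R\cap\cX_{s_L}$ has the same law under $\mu_K$ and $\mu_L$. For $v$ drawn from this law, the mean of $\mu_K(\Omega_K[s_L,v])+\mu_L(A_L[s_L,v])$ is at least $5/4$. So for some $v$ both terms are at least $1/4$.
\end{proof}

The next lemma turns a failure to cover into an inequality between Fourier coefficients. Its proof is the kernel argument of \cite{Li26}.

\begin{lemma}\label{lem:kernel}
Let $D$ be finite. For $j=1,\ldots,k$, let $\nu_j$ be a product measure on $2^{\cX}$ with bias $p_j\in(0,1)$ on every element of $D$. Let $A_j$ be measurable, and let $\widehat f_j$ denote the Fourier coefficients of $\ind_{A_j}$ under $\nu_j$. If $A_1,\ldots,A_k$ do not cover $D$, then
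\[
\prod_{j=1}^k\nu_j(A_j)\le\sum_{\emptyset\ne S\subseteq D}\Lambda^{|S|}\prod_{j=1}^k|\widehat f_j(S)|,
\qquad\text{where }\Lambda=\prod_{j=1}^k\sqrt{\frac{1-p_j}{p_j}} .
\]
\end{lemma}

\begin{proof}
Draw $R_j\sim\nu_j$ independently. For $x\in D$ let $\chi_{j,x}=(\ind\{x\in R_j\}-p_j)/\sqrt{p_j(1-p_j)}$, and put
\[
h_x=1-(-1)^k\Lambda\prod_j\chi_{j,x}.
\]
If $x$ lies in no $R_j$, then $h_x=0$. Hence $\prod_j\ind_{A_j}(R_j)\prod_{x\in D}h_x$ vanishes identically. Expanding the product over $x$ and taking expectations gives
\[
0=\sum_{S\subseteq D}\bigl((-1)^{k+1}\Lambda\bigr)^{|S|}\prod_j\widehat f_j(S).
\]
The term $S=\emptyset$ is $\prod_j\nu_j(A_j)$, and the triangle inequality finishes the proof.
\end{proof}

We now come to the central step. Let $\beta_\eta$ denote the product measure with bias $\eta$ on every statement.

\begin{theorem}[Common Witness Theorem]\label{thm:common}
Let $\eta\in(0,1)$ and $q_1=(\eta/64)^{32}$. To every measurable $A\subseteq2^{\cX}$ with $\beta_\eta(A)\ge1/4$ one can assign a family $\cW(A)$ of nonempty finite sets, with $\sum_{S\in\cW(A)}q_1^{|S|}\le1$, so that the following holds. Whenever two such families $A,A'$ do not cover a finite set $D$, the set $D$ contains a member of $\cW(A)\cap\cW(A')$.
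\end{theorem}

We use Lemma~\ref{lem:kernel} twice. With two rows it shows that the spectra of $A$ and $A'$ overlap inside $D$, although the overlap may be spread over very many sets. From the spectra we build new families that fail to cover $D$ even with two members each. With four rows the coefficients then appear squared, which forces a single large term.

\begin{proof}
All sums are over nonempty finite sets. We first construct $\cW(A)$ from $A$ alone. Let $a(S)$ be the absolute value of the Fourier coefficient of $\ind_A$ under $\beta_\eta$, so that $\sum_S a(S)^2\le1/4$ by \eqref{eq:parseval}. Put $\theta=(\eta/64)^8$ and
\[
Z(R)=\sum_S\eta^{-2|S|}a(S)^2\,\ind\{|S\cap R|\ge|S|/4\},\qquad B=\{R:Z(R)\le2^{-12}\}.
\]
For $R\sim\beta_\theta$, inequality \eqref{eq:crude} gives
\[
\Pr\bigl[|S\cap R|\ge|S|/4\bigr]\le(2\theta^{1/4})^{|S|}=(2^{-11}\eta^2)^{|S|}.
\]
So $\E Z\le2^{-13}$, and $\beta_\theta(B)\ge1/2$ by Markov's inequality. Let $b(S)$ be the absolute value of the Fourier coefficient of $\ind_B$ under $\beta_\theta$, and define
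\[
\cW(A)=\{S\ne\emptyset: b(S)\ge\theta^{2|S|}/2\}.
\]
Since $q_1=\theta^4$, we have $\sum_{S\in\cW(A)}q_1^{|S|}\le4\sum_S b(S)^2\le1$.

Now suppose that $A,A'$ do not cover $D$, and use primes for the objects built from $A'$. Lemma~\ref{lem:kernel} with $k=2$ gives
\begin{equation}\label{eq:two}
\frac1{16}\le\sum_{S\subseteq D}\eta^{-|S|}a(S)a'(S).
\end{equation}

We claim that $B,B,B',B'$ do not cover $D$. Otherwise let $R_1,R_2\in B$ and $R_3,R_4\in B'$ have a union containing $D$. Every $S\subseteq D$ has at least a quarter of its elements in some $R_j$. By Cauchy--Schwarz, the sets for which this holds with $j=1$ contribute at most
\[
Z(R_1)^{1/2}\Bigl(\sum_S a'(S)^2\Bigr)^{1/2}\le2^{-7}
\]
to \eqref{eq:two}. The same bound holds for $j=2$, and for $j=3,4$ with the roles of $A$ and $A'$ exchanged. The right side of \eqref{eq:two} is then at most $1/32$, a contradiction.

Lemma~\ref{lem:kernel} with $k=4$ now gives
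\[
\frac1{16}\le\sum_{S\subseteq D}\theta^{-2|S|}b(S)^2b'(S)^2\le\frac14\max_{\emptyset\ne S\subseteq D}\theta^{-2|S|}b(S)b'(S),
\]
where we used $\sum_S b(S)b'(S)\le1/4$. So some nonempty $S\subseteq D$ has $b(S)b'(S)\ge\theta^{2|S|}/4$. Each factor is at most $1/2$, so each is at least $\theta^{2|S|}/2$. Thus $S\in\cW(A)\cap\cW(A')$.
\end{proof}

\begin{lemma}\label{lem:nec}
Condition (1) of Theorem~\ref{thm:main} implies condition (2) with $q=\frac12(\min\{p,r\}/64)^{32}$.
\end{lemma}

\begin{proof}
Let $\eta=\min\{p,r\}$. By inner regularity, each $K$ has a compact set of handled patterns $R$ with $\mu_K$-measure above $5/8$. Let $\Omega_K$ consist of all subsets of these patterns. It is compact, and all its members are handled. Lowering biases can only increase the measure of a family closed under subsets, so $\beta_\eta(\Omega_K)>5/8$. Apply Lemma~\ref{lem:lock} to the independent $(\eta,\eta)$-expert to obtain $s_L$ and $A_L$.

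Take $\cW(\cdot)$ and $q_1$ from Theorem~\ref{thm:common}, and set $\cW(A)=\emptyset$ when $\beta_\eta(A)<1/4$. Enumerate the pairs $(s,v)$ with $v\subseteq\cX_s$ as $(s_i,v_i)$, $i=1,2,\ldots$ Define
\[
\cW_{L,i}=\cW(\Omega_L[s_i,v_i])\cup\cW(A_L[s_i,v_i]),\qquad
\cW_L=\bigcup_i\{S\in\cW_{L,i}:|S|>i\}.
\]
Then $\sum_{S\in\cW_L}(q_1/2)^{|S|}\le\sum_i2\cdot2^{-i-1}=1$, which is (i).

Only finitely many $i$ have $s_i=s_L$, and each $\cW_{L,i}$ has finitely many members of size at most $i$. Choose a new cutoff $s'_L\ge s_L$ such that $\cX_{s'_L}$ contains all of these members, for all such $i$.

Given $K,x,s$, take $n$ from Lemma~\ref{lem:lock}. A rival $L$ for the new cutoffs is also a rival for the old ones. By Lemma~\ref{lem:lock} and Theorem~\ref{thm:common}, there are an index $i$ with $s_i=s_L$ and a set $S\in\cW_{K,i}\cap\cW_{L,i}$ inside $(L\setminus K)\cap\cX_n$. Since $L\cap\cX_{s'_L}\subseteq K$, this $S$ is disjoint from $\cX_{s'_L}$. Hence $|S|>i$, and $S\in\cW_K\cap\cW_L$. This is (ii).
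\end{proof}

Lemmas~\ref{lem:suff} and~\ref{lem:nec} complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:countable}]
Suppose $\cL$ has common witnesses. Let $\cT_L$ consist of the singletons in $L\cap\cX_{s_L}$ and the members of $\cW_L$ contained in $L$. Let $K\subsetneq L$ be in $\cL$. If $K$ omits an element of $L\cap\cX_{s_L}$, it misses one of the singletons. Otherwise pick $x\in L\setminus K$. Then $L$ is a $(K,x,s_L,n)$-rival for every $n$, so $L\setminus K$ contains a member of $\cW_L$.

Conversely, let $L_1,L_2,\ldots$ be the distinct languages of a collection with summable tell-tales. Choose $s_{L_i}\ge i$ so large that the members of $\cT_{L_i}$ disjoint from $\cX_{s_{L_i}}$ have $\sum q^{|S|}\le2^{-i}$. Give every language the same family $\cW$, consisting of all these members for all $i$. Then (i) holds.

Fix $K,x,s$. Only finitely many $L$ have $s_L\le s$, and those not containing $K$ cease to be rivals for large $n$. Any remaining rival has $K\subsetneq L$, so $L\setminus K$ contains some $S\in\cT_L$. This $S$ avoids $\cX_{s_L}$, so it belongs to $\cW$, and it lies in $\cX_n$ for large $n$. This proves (ii).
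\end{proof}

The following example shows that the corollary needs countability.

\begin{example}
Let $\cX=\mathbb Q$. The closed half-lines $\{x\le a\}$, $a\in\mathbb R$, have common witnesses with $q=1/2$. Enumerate the open intervals with rational endpoints, choose $j$ rationals in the $j$-th one, and give this family to every language. If $x>a$, one of these sets lies in $(a,x)$, and it serves against all rivals at once.

The open half-lines $L_a=\{x<a\}$ have summable tell-tales: take $j$ rationals in $(a-1/j,a)$ for each $j$. But they have no common witnesses. If they did, by Lemma~\ref{lem:large} we could assume that all witnesses have size at least $2$. By Baire's theorem, some set $\{a:s_{L_a}=s\}$ is dense in an open interval, which we may take to be disjoint from $\cX_s$. Let $x$ be a rational in this interval. For every $n$, a suitable $a$ slightly above $x$ gives an $(L_x,x,s,n)$-rival with $(L_a\setminus L_x)\cap\cX_n\subseteq\{x\}$, a contradiction. So this collection tolerates no positive error rate, although any two of its languages differ on infinitely many statements.
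\end{example}

\subsection{Proof of Theorem~\ref{thm:rate}}

\paragraph{Weighted tell-tales $\implies$ detection.}
In a countable collection, only the finitely many languages listed before the target need to be rejected. This is why any miss rate can be tolerated. Algorithm~\ref{alg:countable} rejects a language once enough of its tell-tale weight lies on heavily flagged sets. Its last line is the reduction from detection to identification of \cite{KMSV25}.

\begin{algorithm}[H]
\caption{Identification and Detection from Weighted Tell-Tales}\label{alg:countable}
\begin{algorithmic}[1]
\Require $\cL=\{L_1,L_2,\ldots\}$, weights $u_i$, finite sets $T_i\subseteq L_i$, a threshold $\tau$.
\For{$t=1,2,\ldots$}
\State Call $L_i$ \emph{rejected} if $\sum_{S\subseteq(L_i\setminus T_i)\cap\cX_t}u_i(S)\,\ind\{|S\cap N|\ge\tau|S|\}>1/4$.
\State Let $i_t$ be the least $i\le t$ with $T_i\subseteq E_t\subseteq L_i$ and $L_i$ not rejected, or $1$ if there is none.
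\State Output $d_t=\ind\{G\cap\cX_t\subseteq L_{i_t}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of (a)]
Choose $q<q^*$ and $\tau\in(p,1-r)$ with $e^{-\kl(\tau\|p)}\le q$. Put $\gamma=e^{-\kl(1-\tau\|r)}<1$. Let $u_i$ be a weighted tell-tale for $L_i$ of finite $q$-cost. We may assume $\delta<1$. Put $\delta_i=\delta2^{-i}$, and choose $m_i$ with $2\gamma^{m_i}\le\delta_i$. Choose a finite $T_i\subseteq L_i$ such that
\begin{equation}\label{eq:tail}
\sum_{S\subseteq L_i\setminus T_i}u_i(S)q^{|S|}\le\delta_iq^{m_i}/4 .
\end{equation}
We consider two cases. The events below depend on $R$ only.
\begin{itemize}
\item Suppose $K=L_i$. The sum in line 2 never exceeds $\sum_{S\subseteq L_i\setminus T_i}u_i(S)\ind\{|S\cap R|\ge\tau|S|\}$. By \eqref{eq:chernoff} and \eqref{eq:tail}, this has mean at most $\delta_i/4$. So with probability at least $1-\delta_i$ the language $L_i$ is never rejected.

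\item Suppose $T_i\subseteq K\subsetneq L_i$. By \eqref{eq:tail}, the subsets of $L_i\setminus K$ of size at most $m_i$ have total weight at most $1/4$. So some finite family of larger subsets of $L_i\setminus K$ has total weight $W>1/2$. By \eqref{eq:chernoff}, its members with $|S\cap R|\ge(1-\tau)|S|$ have expected weight at most $\gamma^{m_i}W$. With probability at least $1-\delta_i$ their weight is at most $W/2$. All its other members have $|S\cap N|\ge\tau|S|$, so $L_i$ is then rejected in all large rounds.
\end{itemize}
Let $k$ be the least index of $K$. A language $L_i$ with $i<k$ that is not in the second case fails the test $T_i\subseteq E_t\subseteq L_i$ for all large $t$. So with probability at least $1-\sum_i\delta_i\ge1-\delta$ we have $i_t=k$ for all large $t$. On this event $d_t$ converges to $\ind\{G\subseteq K\}$.
\end{proof}

\paragraph{Detection $\implies$ weighted tell-tales.}
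For independent errors, one use of the kernel suffices. For correlated errors, the expert's false alarms can imitate a sublanguage exactly.

\begin{proof}[Proof of (b)]
By inner regularity, Lemma~\ref{lem:lock} applies. Fix $L$, and let $\widehat f_v$ denote the Fourier coefficients of the indicator of $A_L[s_L,v]$ under $\mu_L$. Put $\Lambda^2=(1-p)(1-r)/(pr)$.

Let $K\in\cL$ satisfy $L\cap\cX_{s_L}\subseteq K\subsetneq L$, and pick $x\in L\setminus K$. Then $L$ is a $(K,x,s_L,n)$-rival for every $n$. On $L\setminus K$ the measures $\mu_L$ and $\mu_K$ have biases $p$ and $r$. Lemmas~\ref{lem:lock} and~\ref{lem:kernel}, followed by Cauchy--Schwarz and \eqref{eq:parseval}, give some $v\subseteq\cX_{s_L}$ with
\[
\frac1{16}\le\frac12\Bigl(\sum_{\emptyset\ne S\subseteq L\setminus K}\Lambda^{2|S|}\widehat f_v(S)^2\Bigr)^{1/2}.
\]
Give each nonempty finite $S\subseteq L$ the weight $64\Lambda^{2|S|}\sum_v\widehat f_v(S)^2$, and add weight $1$ to each singleton in $L\cap\cX_{s_L}$. This is a weighted tell-tale for $L$. By \eqref{eq:parseval} its $\Lambda^{-2}$-cost is finite. Hence $q^*\ge\Lambda^{-2}$.
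\end{proof}

\begin{proof}[Proof of (c)]
Suppose $q^*<p$, so that some $L$ has no weighted tell-tale of finite $p$-cost. Call the sets $L\setminus K$, for $K\in\cL$ with $K\subsetneq L$, \emph{differences}. The constraints from infinite differences can be met at finite cost, by giving weight $1$ to a $j$-element subset of the $j$-th one. The constraints from differences that meet a given finite set $T$ can be met by finitely many singletons. So the constraints from finite differences avoiding $T$ cannot be met at finite cost.

Weights may be truncated to $[0,1]$, and each of these constraints involves finitely many weights. By compactness, some finite family of such differences already requires cost more than $1$. Linear programming duality then gives a random member $H$ of this family with $\Pr[S\subseteq H]\le p^{|S|}$ for all $S$.

Repeating this with growing $T$ gives independent random differences $H_1,H_2,\ldots$ that lie in fixed disjoint finite sets $Y_1,Y_2,\ldots$ Their union $R$ is a correlated $(p,r)$-expert for $L$. As in the proof of Lemma~\ref{lem:lock}, there is $s$ such that $(L,R)$ has an $s$-lock with probability above $1/2$.

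Choose $j$ with $Y_j\cap\cX_s=\emptyset$, and put $K=L\setminus H_j$. The set $R\cap\cX_s$ is independent of $H_j$, and it is a correlated $(p,r)$-expert for each possible $K$. So with positive probability $(L,R)$ has an $s$-lock $(\sigma,M,F)$ and the detector handles $(K,R\cap\cX_s)$.

In this case continue $\sigma$ to an enumeration of $K$. Take $N=M\cup((\cX\setminus K)\setminus\cX_s)$, and take $G=F\cup\{x\}$ with $x\in H_j$. This play is $(L,R)$-sound, so its verdict is $1$ from round $s$ on. It is also allowed for $(K,R\cap\cX_s)$, and $G\not\subseteq K$. This is a contradiction.
\end{proof}

\paragraph{Sharpness.}
The two extremes are hallucinations that fill a known block and hallucinations scattered inside one.

\begin{proof}[Proof of (d)]
\emph{First collection.} Take Example~\ref{ex:blocks} with $|B_j|=k_j=\lceil\log(j+1)/\log(1/q_0)\rceil$. Only $\cX$ has proper sublanguages, and its cheapest weighted tell-tale has $q$-cost $\sum_jq^{k_j}$. This is finite exactly when $q<q_0$, so $q^*=q_0$.

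Suppose that $\kl(1-r\|p)<\log(1/q_0)$ and that a detector succeeds with probability $2/3$. Apply Lemma~\ref{lem:lock} with $L=\cX$ and $K_j=\cX\setminus B_j$. For every large $j$ we get $v_j$ such that $\Omega_{K_j}[s_L,v_j]$ and $A_L[s_L,v_j]$ both have measure at least $1/4$ and do not cover $B_j$. Let
\[
\mathcal E_j=\{B_j\setminus R:R\in\Omega_{K_j}[s_L,v_j]\}.
\]
No $R'\in A_L[s_L,v_j]$ has $R'\cap B_j\in\mathcal E_j$.

The family $\mathcal E_j$ has probability at least $1/4$ under the product measure on $B_j$ with bias $1-r$. Under that measure, by the law of large numbers, the likelihood ratio with respect to bias $p$ is at most $q_0^{-k_j}$ with probability tending to $1$. So $\mu_L\{R':R'\cap B_j\in\mathcal E_j\}\ge q_0^{k_j}/8$ for large $j$.

The sum of these probabilities diverges. As there are finitely many possible $v_j$, it diverges along the $j$ with $v_j=v$, for some $v$. The events are independent, so almost surely one of them occurs. This gives $\mu_L(A_L[s_L,v])=0$, a contradiction.

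\emph{Second collection.} Let the blocks $B_j$ be disjoint with $|B_j|=j$, and put $k_j=\lceil q_0j\rceil$. Take $\cX$ together with all languages $\cX\setminus H$, where $H\subseteq B_j$ and $|H|=k_j$ for some $j$. Again only $\cX$ has proper sublanguages.

A uniformly random such $H\subseteq B_j$ has $\Pr[S\subseteq H]\le(k_j/j)^{|S|}$. Averaging the constraints shows that, for $q>q_0$, every large block contributes at least $1$ to the cost. For $q<q_0$ and large $j$, put $m=\lceil\sqrt j\rceil$ and give weight $1/\binom{k_j}{m}$ to every $m$-subset of $B_j$. This costs at most $(qj/(k_j-m))^m$, which is summable in $j$. The finitely many other blocks can be served by singletons. Hence $q^*=q_0$.

Let $p<\tau<(1-r)q_0$. Run Algorithm~\ref{alg:countable} with $L_1=\cX$, $T_1=B_1\cup\cdots\cup B_{j_0}$, and $T_i=\emptyset$ for $i>1$, but change the rejection rule. Reject only $\cX$, and do so when some $B_j\subseteq\cX_t$ with $j>j_0$ has at least $\tau j$ flags.

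If $K=\cX$, rejection requires $|R\cap B_j|\ge\tau j$ for some $j>j_0$. This has probability at most $\sum_{j>j_0}e^{-j\kl(\tau\|p)}$. If $K=\cX\setminus H$ contains $T_1$, then $H\subseteq B_j$ with $j>j_0$, and rejection occurs whenever $|H\setminus R|\ge\tau j$. Both failure probabilities tend to $0$ as $j_0\to\infty$, uniformly in $K$. The proof ends as in (a).
\end{proof}

\section{Conclusion}

We have determined when noisy negative examples suffice for hallucination detection in the limit. A perfect expert works for every collection. A fallible one works exactly when competing languages disagree on groups of statements that are simple to describe, and then voting within those groups is enough.

Several questions remain. For independent errors with $p=r$, Theorem~\ref{thm:rate} places a small critical rate between $(1-o(1))q^*$ and $\sqrt{q^*}$. We expect that the upper bound can be lowered to $O(q^*\log(1/q^*))$, but we have not proved this. We did not optimize the exponent $32$ in Theorem~\ref{thm:common}. Our lower bounds use the adversary's freedom on unreliable statements, so they need not hold when labels are flipped at random with exactly known probabilities. Finally, our detectors are information-theoretic, and it is open when common witnesses can be found and checked efficiently.

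\appendix
\section{Preliminaries}\label{app}

\subsection{Identification in the Limit}

A learner for a countable collection identifies $K$ in the limit if its guesses are eventually constant and equal to an index of $K$. The collection satisfies \emph{Angluin's condition} if each $L\in\cL$ has a finite $T\subseteq L$ such that no $K\in\cL$ has $T\subseteq K\subsetneq L$. For learners without computational restrictions, this condition characterizes both identification \cite{Ang80} and hallucination detection \cite{KMSV25} from the corpus alone.

\subsection{Product Measures and Tail Bounds}

The space $2^{\cX}$ carries the product topology, in which it is compact and metrizable. Every Borel probability measure on it is inner regular with respect to compact sets.

Let $\nu$ be a product measure with biases $p_x\in(0,1)$. The functions
\[
\chi_S(R)=\prod_{x\in S}\frac{\ind\{x\in R\}-p_x}{\sqrt{p_x(1-p_x)}},\qquad S\text{ finite},
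\]
are orthonormal, and the Fourier coefficients of $f$ are $\widehat f(S)=\E_\nu[f\chi_S]$. For $f=\ind_A$ we have $\widehat f(\emptyset)=\nu(A)$, and Bessel's inequality gives
\begin{equation}\label{eq:parseval}
\sum_{S\ne\emptyset}\widehat f(S)^2\le\nu(A)(1-\nu(A))\le\tfrac14 .
\end{equation}

Let $S$ be finite, and let $R$ be a random set with $\Pr[S'\subseteq R]\le a^{|S'|}$ for all $S'\subseteq S$, where $a\in(0,1)$. A union bound over the subsets of $S$ gives
\begin{equation}\label{eq:crude}
\Pr\bigl[|S\cap R|\ge\tau|S|\bigr]\le(2a^\tau)^{|S|}\qquad(0<\tau<1).
\end{equation}
For $z\ge1$ we have $\E z^{|S\cap R|}=\sum_{S'\subseteq S}(z-1)^{|S'|}\Pr[S'\subseteq R]\le(1+a(z-1))^{|S|}$. Markov's inequality with the optimal $z$ then gives the Chernoff bound, as in \cite{PS97}:
\begin{equation}\label{eq:chernoff}
\Pr\bigl[|S\cap R|\ge\tau|S|\bigr]\le e^{-|S|\,\kl(\tau\|a)}\qquad(a<\tau<1),
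\end{equation}
where $\kl(\tau\|a)=\tau\log\frac\tau a+(1-\tau)\log\frac{1-\tau}{1-a}$.

\end{document}
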